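# Sparse Projections onto Polytopes: Acceleration and the Number of Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\hat r$-sparse projection onto a polytope returns a nearest point among all faces of dimension at most $\hat r$. Garber recently combined this oracle with Frank-Wolfe steps to accelerate smooth convex minimization under a complementarity condition. We ask what the oracle achieves by itself, and what is gained by raising $\hat r$. The answer is governed by the number of vertices $N$: in the worst case, one sparse projection is worth about $\max\{1,\hat r/\log N\}$ linear optimization steps.

For a $\beta$-smooth objective on a polytope of diameter $D$, we reach accuracy $\epsilon$ with $O(\sqrt{\beta D^2/\epsilon})$ gradients and sparse projections, plus a burn-in cost of further sparse projections. With no assumption on the solutions this cost is $O\big(\frac{\beta D^2}{\epsilon}\min\{1,\frac{\log N}{\hat r}\}\big)$. Under complementarity with dimension $r<\hat r$ and measure $\delta$ it is $O\big(\frac{\beta D}{\delta}\min\{1,\frac{\log N}{\hat r-r}\}\big)$, where the earlier bound was quadratic in $\beta D/\delta$. For deterministic black-box methods, these burn-in costs are optimal up to one logarithmic factor when $\hat r\ge 2r$, and up to a constant when $N$ is unrestricted.

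## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal K} f(x),\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex and $\beta$-smooth, and $\mathcal K$ is a polytope with $N\ge2$ vertices and diameter at most $D$. We seek methods that avoid exact projections and whose guarantees do not involve $n$. Throughout, $0<\epsilon\le\beta D^2$ and $T_\epsilon:=\sqrt{\beta D^2/\epsilon}$.

With exact projections, $O(T_\epsilon)$ first-order (FO) calls and projections give an $\epsilon$-optimal point [16]. With a linear optimization oracle (LOO), conditional gradient sliding [14] keeps this number of FO calls, but order $T_\epsilon^2$ LOO calls are needed [11, 13]. The *sparse projection* interpolates between these two kinds of access. It projects onto the $\hat r$-skeleton of $\mathcal K$, the union of the faces of dimension at most $\hat r$. For $\hat r=0$ it is the nearest extreme point oracle of [10], for the simplex it is the operator of [12], and for $\hat r\ge\dim\mathcal K$ it is the exact projection.

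Garber [6] formulated this oracle for general polytopes. He assumes a complementarity condition with dimension $r\le\hat r$ and measure $\delta$ (Definition 1). Writing $\kappa:=\beta D/\delta$, he shows that after $O(\kappa)$ iterations of an inexact FISTA scheme the sparse projection coincides with the exact one. Until then, inaccurate answers are repaired by Frank-Wolfe steps, at a total cost of $O(\kappa^2\log T_\epsilon)$ LOO calls. His analysis, like the earlier local analysis of low-rank projections [7], profits from a sparse projection only when it is exact. In particular, raising $\hat r$ helps only if it makes a larger $\delta$ available.

This suggests a question: *on an arbitrary polytope, how much is a sparse projection worth when it is not exact?* Maurey's lemma [18] does not answer it. That lemma approximates any point by an average of few vertices, but such an average may lie on a face of very high dimension.

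We answer the question up to a logarithmic factor. Our starting point is that the vertices of a slice of $\mathcal K$ of codimension $\hat r$ lie in the $\hat r$-skeleton, and that slices can be chosen with diameter $O(D\sqrt{\log N/\hat r})$. Hence the sparse projection is always an approximate projection. Under complementarity, its error relative to a point $u$ is also controlled by the slack $\langle\nabla f^*,u-x^*\rangle$. The slack is affine and bounded by the optimality gap, so an averaging method can absorb such errors long before any face is identified.

We derive two algorithms, neither of which calls an LOO. The first uses one sparse projection per gradient and needs no problem parameter except $\beta$. The second uses $O(T_\epsilon)$ gradients at every accuracy, and its burn-in is linear in $\kappa$ with no logarithm of $1/\epsilon$. The burn-in disappears into the $O(T_\epsilon)$ term once $\hat r> r+\sqrt\kappa\log N$. It also disappears once $\hat r\ge T_\epsilon\log N$, even if no solution is sparse. Table 1 summarizes the bounds.

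| Method | FO calls | LOO calls | Sparse projections |
|---|---|---|---|
| Sliding [14] | $T_\epsilon$ | $T_\epsilon^2$ | 0 |
| [6, Theorem 5] | $T_\epsilon$ | $T_\epsilon+\min\{\kappa^2,T_\epsilon^2\}\log T_\epsilon$ | $T_\epsilon$ |
| Theorem 2 ($\hat r\ge r$) | one per projection | 0 | $T_\epsilon+\gamma\min\{\kappa\log\kappa,T_\epsilon^2\}$ |
| Theorem 4 ($\hat r>r$) | $T_\epsilon$ | 0 | $T_\epsilon+\gamma\Lambda$ |
| Lower bound, Theorem 5 | unlimited | counted with the projections | $\min\{1,\frac{\log N}{\hat r\log\Lambda}\}\,\Lambda$ |

*Table 1. Oracle calls up to universal constants, with $\Lambda=\min\{\kappa,T_\epsilon^2\}$ and $\gamma=\min\{1,\log N/(\hat r-r)\}$. Without complementarity, read $\kappa=\infty$ and $r=0$.*

Sparse and low-rank projections also underlie the weak proximal methods of [1, 8], and our inner loop uses the damped step of [1]. The closest lower bounds are those of Garber [9], who uses a resisting oracle for a $k$-fold sparse projection and allows unlimited FO calls, as we do. We know of no earlier bound for the skeleton oracle that involves the number of vertices, and of no lower bound for it under complementarity.

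Section 2 collects definitions. Section 3 presents the accelerated scheme and two key lemmas on skeleta. Sections 4 and 5 give the two algorithms, and Section 6 proves the lower bounds.

## 2 Notation and Preliminaries

### 2.1 Notation

Norms are Euclidean, and $\log_+s=\max\{1,\log s\}$. We write $\mathcal V$ for the vertex set of $\mathcal K$, $\mathcal X^*$ for the optimal set of (1), and $f^*$ for the optimal value. The gradient takes a single value $\nabla f^*$ on $\mathcal X^*$ [6, Lemma 7]. Fix $x^*\in\mathcal X^*$ and define the *slack* $\ell(x):=\langle\nabla f^*,x-x^*\rangle$. By optimality and convexity,

$$0\le\ell(x)\le f(x)-f^*\qquad\forall x\in\mathcal K.\tag{2}$$

In particular, $\ell$ vanishes on $\mathcal X^*$.

### 2.2 Complementarity, sparse projections and small sections

**Definition 1 (complementarity [6]).** Problem (1) satisfies the $(r,\delta)$ condition, where $\delta>0$, if some face $\mathcal F\supseteq\mathcal X^*$ of dimension $r$ has the following property. For each $v\in\mathcal V\setminus\mathcal F$ there is $x_v^*\in\mathcal X^*$ with $\ell(v)\ge\delta\|v-x_v^*\|$.

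**Definition 2 (sparse projection [6]).** $\widehat\Pi[p]$ is a point of the $\hat r$-skeleton of $\mathcal K$ nearest to $p$.

**Remark 1.** Our upper bounds use only that $\widehat\Pi[p]$ lies in $\mathcal K$ and is at least as close to $p$ as every point of the skeleton. The lower bounds hold for Definition 2 itself.

The relaxation matters, because the exact oracle is NP-hard on the Birkhoff polytope already for $\hat r=1$. Two permutation matrices are adjacent exactly when they differ by one cycle [2]. Let $E$ be the $d\times d$ biadjacency matrix of a bipartite graph. Every $X$ on an edge has $\|X\|^2\ge d/2$ and $\langle X,E\rangle\le d$. Both are equalities exactly when $2X$ is the indicator of a Hamiltonian cycle of the graph. So the distance from $E$ to the 1-skeleton decides Hamiltonicity.

We use one result from convex geometry, the low $M^*$ estimate of Milman and of Pajor and Tomczak-Jaegermann [17]. In the form of [20, Theorem 9.4.2], it says that for bounded $U\subset\mathbb R^n$, the kernel $W$ of a $k\times n$ standard Gaussian matrix satisfies

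$$\mathbb E\,\mathrm{diam}(U\cap W)\le \frac{C}{\sqrt k}\;\mathbb E\sup_{u\in U}\langle g,u\rangle .$$

Here $g$ is a standard Gaussian vector and $C$ is universal. Put $c_0=\max\{8C^2,2\}$ and

$$\gamma_0:=1,\qquad\gamma_k:=\min\{1,\;c_0\log N/k\}\quad(k\ge1).$$

The following consequence is standard (see also [3]).

**Lemma 1.** Let $U\ni0$ be the convex hull of at most $N^2$ points of the unit ball. For every $k\ge0$ there is a subspace $W$ of codimension at most $\max\{k-1,0\}$ such that $\|u\|^2\le\gamma_k$ for all $u\in U\cap W$.

*Proof.* For $k\le1$ we have $\gamma_k=1$, and we take $W=\mathbb R^n$. Otherwise, apply the estimate with $k-1\ge k/2$ rows and use $\mathbb E\sup_{u\in U}\langle g,u\rangle\le\sqrt{2\log (N^2)}$. ∎

## 3 Approximated Dual Averaging and Two Key Lemmas

We let the error of an approximate projection depend on the point it is compared with.

**Definition 3.** A map $\mathcal O:\mathbb R^n\to\mathcal K$ *has error* $V:\mathcal K\to\mathbb R_+$ if

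$$\|\mathcal O(p)-p\|^2\le\|u-p\|^2+V(u)\qquad\forall p\in\mathbb R^n,\ u\in\mathcal K.$$

Both of our algorithms are instances of the following restarted form of accelerated dual averaging [15, 19].

> **Algorithm 1 (approximated dual averaging).**
> Input: $\bar x\in\mathcal K$, positive integers $T_1,\dots,T_J$, maps $\mathcal O_1,\dots,\mathcal O_J$.
>
> Set $x^{(0)}=\widehat\Pi[\bar x-\nabla f(\bar x)/\beta]$. For each epoch $j=1,\dots,J$:
>
> 1. Set $T=T_j$, $\;x_0=z_0=p_0=x^{(j-1)}$, $\;A_t=(T+t)^2$ and $a_t=A_t-A_{t-1}$.
> 2. For $t=1,\dots,3T$, compute
> $$y_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad p_t=p_{t-1}-\frac{a_t}{8\beta}\nabla f(y_t),$$
> $$z_t=\mathcal O_j(p_t),\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tz_t}{A_t}.$$
> 3. Set $x^{(j)}=x_{3T}$.

Let $h_j:=f(x^{(j)})-f^*$. Accelerated methods are known to accumulate absolute errors [4]. The next theorem, proved in Appendix A, shows that an error proportional to the slack is harmless once the epoch is long enough.

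**Theorem 1.** Fix an epoch $j$ and let $T=T_j$. Suppose $\mathcal O_j$ has error $v_0+v_1\ell$, where $v_0\ge0$ and $0\le v_1\le T/(8\beta)$. Then

$$h_j\le\frac{h_{j-1}}8+\frac{\beta D^2}{2T^2}+\frac{9\beta v_0}{T}\qquad\text{and}\qquad\sum_{t=1}^{3T}\ell(z_t)\le8Th_j .$$

### 3.1 Two key lemmas: the error of a sparse projection

The first lemma reduces the error of $\widehat\Pi$ to the size of slices of $\mathcal K$. Its first assertion is the polyhedral case of Dubins' theorem [5].

**Lemma 2.** Let $W$ be a subspace of codimension at most $\hat r$, and let $u\in\mathcal K$. Every vertex of $\mathcal K\cap(u+W)$ lies in the $\hat r$-skeleton of $\mathcal K$. If $u=\sum_i\rho_iw_i$ is a convex combination of these vertices, then for all $p$,

$$\|\widehat\Pi[p]-p\|^2\le\|u-p\|^2+\sum_i\rho_i\|w_i-u\|^2 .$$

*Proof.* A vertex $w$ of the slice lies in the relative interior of some face $G$ of $\mathcal K$. If $\dim G>\hat r$, some nonzero $d\in W$ is parallel to $G$. Then $w\pm sd$ lies in the slice for small $s>0$, a contradiction. Consequently,

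$$\|\widehat\Pi[p]-p\|^2\le\sum_i\rho_i\|w_i-p\|^2=\|u-p\|^2+\sum_i\rho_i\|w_i-u\|^2 .\qquad∎$$

The second lemma chooses the subspace. The subspace is used only in the analysis.

**Lemma 3.** The sparse projection has each of the following errors.

1. $V(u)=\gamma_{\hat r}D^2$, always.
2. $V(u)=4\gamma_{\hat r-r}\,D\,\ell(u)/\delta$, under the $(r,\delta)$ condition with $r\le\hat r$.
3. $V(u)=4\gamma_{\hat r-r}\,\ell(u)^2/\delta^2$, under the $(r,\delta)$ condition with $r<\hat r$.

*Proof.* For part 1, apply Lemma 1 to $U=(\mathcal K-\mathcal K)/D$ with $k=\hat r$. Every $w\in\mathcal K\cap(u+W)$ has $(w-u)/D\in U\cap W$. Hence $\|w-u\|^2\le\gamma_{\hat r}D^2$, and Lemma 2 applies.

For parts 2 and 3, write $\gamma=\gamma_{\hat r-r}$. Let $L$ be the $r$-dimensional subspace parallel to $\mathcal F$, and let $P$ be the orthogonal projection onto $L^\perp$. Define

$$d_v=\frac{P(v-x_v^*)}{\|v-x_v^*\|}\quad(v\in\mathcal V\setminus\mathcal F),\qquad U=\mathrm{conv}\big(\{0\}\cup\{\pm d_v\}\big).$$

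For each $w\in\mathcal K$, fix a convex decomposition $w=\sum_v\lambda_vv$ and put $\omega(w)=\sum_{v\notin\mathcal F}\lambda_v\|v-x_v^*\|$. By Definition 1,

$$\omega(w)\le\min\{D,\ \ell(w)/\delta\}.\tag{3}$$

Since $\mathcal X^*\subseteq\mathcal F$, we have $P(v-x^*)=0$ for $v\in\mathcal F$, and $P(v-x^*)=\|v-x_v^*\|\,d_v$ otherwise. Thus $P(w-x^*)\in\omega(w)U$.

Let $W'$ be the subspace given by Lemma 1 for $U$ and $k=\hat r-r$. Then $W=L^\perp\cap W'$ has codimension at most $\hat r$. For $w\in\mathcal K\cap(u+W)$, the vector $w-u=P(w-u)$ lies in both $W'$ and $(\omega(w)+\omega(u))U$. Therefore

$$\|w-u\|^2\le\gamma\,(\omega(w)+\omega(u))^2.\tag{4}$$

By (3), the right side is at most $2\gamma D(\ell(w)+\ell(u))/\delta$. In Lemma 2 we have $\sum_i\rho_i\ell(w_i)=\ell(u)$, which proves part 2.

If $r<\hat r$, then $W$ has codimension at most $\hat r-1$, so we may intersect it with $(\nabla f^*)^\perp$. Every point $w$ of the resulting slice has $\ell(w)=\ell(u)$. Now (3), (4) and Lemma 2 give part 3. ∎

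**Remark 2.** The proof of part 1 shows that every point of $\mathcal K$ is within $O(D\sqrt{\log N/\hat r})$ of a face of dimension at most $\hat r$. Unlike in Maurey's lemma, a dependence on $N$ is necessary. The center of $[0,1]^n$, where $\log_2N=D^2=n$, is at distance $\frac12\sqrt{n-\hat r}$ from the skeleton.

Lemma 3 also bounds the initial gap. The quadratic upper model of $f$ at $\bar x$ equals $\frac\beta2\|\cdot-p\|^2$ plus a constant, where $p=\bar x-\nabla f(\bar x)/\beta$. Its value at $x^*$ is at most $f^*+\beta D^2/2$. Part 1 with $u=x^*$ therefore gives

$$h_0\le\beta D^2.\tag{5}$$

## 4 Single Projection Algorithm

Our first algorithm takes every $\mathcal O_j$ to be the sparse projection itself. It never tests whether an answer is accurate.

**Theorem 2.** Fix $J\ge1$. Run Algorithm 1 with $\mathcal O_j=\widehat\Pi$ and $T_j=\max\{2^j,\lceil2^J/J\rceil\}$. It makes $O(2^J)$ FO calls and sparse projections, and

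$$h_J\le\beta D^2\big(4^{-J}+12\gamma_{\hat r}2^{-J}\big).$$

If the $(r,\delta)$ condition holds with $r\le\hat r$, and $2^J/J\ge32\gamma_{\hat r-r}\kappa$, then $h_J\le\beta D^24^{-J}$. Hence accuracy $\epsilon$ is reached with a budget of

$$O\Big(T_\epsilon+\min\big\{\gamma_{\hat r}T_\epsilon^2,\ \gamma_{\hat r-r}\kappa\log_+(\gamma_{\hat r-r}\kappa)\big\}\Big)$$

iterations.

The algorithm does not depend on $r$, $\delta$, $D$ or $N$. The bound may therefore be minimized over all valid pairs $(r,\delta)$.

*Proof.* The count follows from $\sum_jT_j\le2^{J+1}+2^J+J$.

By Lemma 3(1), Theorem 1 applies with $v_0=\gamma_{\hat r}D^2$ and $v_1=0$. Since $T_j\ge2^j$,

$$h_j\le\tfrac18h_{j-1}+\beta D^2\big(\tfrac12\,4^{-j}+9\gamma_{\hat r}2^{-j}\big).$$

Induction from (5) gives $h_j\le\beta D^2(4^{-j}+12\gamma_{\hat r}2^{-j})$.

Under the second hypothesis, Lemma 3(2) allows $v_0=0$ and $v_1=4\gamma_{\hat r-r}D/\delta\le T_j/(8\beta)$ in every epoch. The same induction gives $h_j\le\beta D^24^{-j}$. ∎

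## 5 Sliding-based Algorithm

The algorithm of Section 4 spends gradients during its burn-in. We avoid this by using several sparse projections per gradient, in the spirit of sliding [14].

The inner routine below takes damped steps as in [1], with step sizes $\frac12,\frac14,\dots$. It abandons a step size as soon as progress falls below a threshold. As a result, its cost adapts to the unknown error at the point it eventually returns.

> **Algorithm 2 (refined sparse projection).**
> Input: a point $p$, a threshold $\tau\ge0$, an integer $I\ge0$.
>
> Set $w=\widehat\Pi[p]$. For each level $i=1,\dots,I$, put $\eta=2^{-i}$ and repeat at most $2^{i+1}$ times:
>
> 1. Compute $w'=(1-\eta)w+\eta\,\widehat\Pi[w+(p-w)/\eta]$.
> 2. If $\|w'-p\|^2\le\|w-p\|^2-\tau$, accept the step and set $w=w'$. Otherwise reject it and end the level.
>
> Return $z=w$.

Its guarantees are proved in Appendix B.

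**Theorem 3.** Suppose $\widehat\Pi$ has error $V$. Then Algorithm 2 has error $\tau+4\sqrt{\tau V}+2^{1-I}V$ and makes at most $2^{I+2}$ sparse projections. If $\tau>0$, it also makes at most $I+5+12\sqrt{V(z)/\tau}$ of them, where $z$ is its output.

We can now state the main upper bound.

**Theorem 4.** Suppose the $(r,\delta)$ condition holds with $r<\hat r$. With the parameters given in the proof, Algorithm 1 with Algorithm 2 as its inner routine finds an $\epsilon$-optimal point of $\mathcal K$. It uses $O(T_\epsilon)$ FO calls and

$$O\left(\sqrt{\frac{\beta D^2}{\epsilon}}+\min\Big\{\frac{\beta D}{\delta},\frac{\beta D^2}{\epsilon}\Big\}\cdot\min\Big\{1,\frac{\log N}{\hat r-r}\Big\}\right)$$

sparse projections. Without any complementarity condition, $O(T_\epsilon)$ FO calls and $O(T_\epsilon+\gamma_{\hat r}T_\epsilon^2)$ sparse projections suffice for every $\hat r\ge0$.

*Proof.* Put $\gamma=\gamma_{\hat r-r}$, and let $V$ be the pointwise minimum of the three errors in Lemma 3. Without complementarity, put $\gamma=\gamma_{\hat r}$, $\kappa=\infty$ and $V=\gamma D^2$. In both cases $V\le\gamma D^2$.

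Take $J=\lceil\log_4(19\beta D^2/\epsilon)\rceil$ and $T_j=2^j$. The number of FO calls is then $O(2^J)=O(T_\epsilon)$. An epoch with $T=T_j$ is *early* if $T^2\le\kappa$, and *late* otherwise. We set $\tau$ as below, and let $I$ be the least nonnegative integer satisfying the stated inequality:

$$\text{early:}\quad\tau=0,\qquad 2^I\ge2\gamma T;$$

$$\text{late:}\quad\tau=D^2\min\Big\{\frac1T,\frac{T^2}{2^{14}\gamma\kappa^2}\Big\},\qquad2^I\ge\frac{2^7\gamma\kappa}{T}.$$

*Accuracy.* In an early epoch, Theorem 3 gives error at most $2^{1-I}\gamma D^2\le D^2/T$. In a late epoch, parts 3 and 2 of Lemma 3 give, respectively,

$$4\sqrt{\tau V}\le\frac{8\sqrt{\tau\gamma}}{\delta}\,\ell\le\frac{T}{16\beta}\,\ell,\qquad 2^{1-I}V\le\frac{2^{3-I}\gamma D}{\delta}\,\ell\le\frac{T}{16\beta}\,\ell .$$

So Theorem 1 applies in every epoch with $v_0=D^2/T$ and $v_1=T/(8\beta)$. It gives $h_j\le\frac18h_{j-1}+\frac{19}2\beta D^24^{-j}$. By (5) and induction,

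$$h_j\le19\beta D^24^{-j}.\tag{6}$$

In particular $h_J\le\epsilon$.

*Cost of early epochs.* Each makes at most $3T\cdot2^{I+2}=O(T+\gamma T^2)$ sparse projections. The total is $O(T_\epsilon+\gamma\min\{\kappa,T_\epsilon^2\})$.

*Cost of late epochs.* By Theorem 3 and Lemma 3(3), a late epoch makes at most

$$3T(I+5)+\frac{24}{\delta}\sqrt{\frac\gamma\tau}\;\sum_{t=1}^{3T}\ell(z_t)\tag{7}$$

sparse projections. By Theorem 1 and (6), the sum of slacks is $O(\beta D^2/T)$. Also $D\sqrt{\gamma/\tau}=\max\{\sqrt{\gamma T},\,2^7\gamma\kappa/T\}$. Hence the second term of (7) is

$$O\Big(\kappa\sqrt{\gamma/T}+\frac{\gamma\kappa^2}{T^2}\Big)=O\Big(T+\frac{\gamma\kappa^2}{T^2}\Big),$$

where we used the AM-GM inequality. Summed over the epochs with $T^2>\kappa$, this is $O(T_\epsilon+\gamma\kappa)$.

For the first term of (7), note that $I=\max\{j_0-j,0\}$ with $j_0=\lceil\log_2(2^7\gamma\kappa)\rceil$, and that $\sum_{j\le j_0}2^j(j_0-j)\le2^{j_0+1}$. This term therefore also contributes $O(T_\epsilon+\gamma\kappa)$. Late epochs occur only if $\kappa<4^J=O(T_\epsilon^2)$, so the stated bound follows. ∎

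**Remark 3 (the case $\hat r=r$).** Here Lemma 3(3) is unavailable, so take $\tau=0$ in all epochs and keep $I$ unchanged. The accuracy argument then needs only parts 1 and 2. A late epoch costs $O(T+\kappa)$, where $\kappa<T^2$, and it costs only $O(T)$ once $T\ge2^7\kappa$. Thus, under exactly the assumptions of [6], $O(T_\epsilon)$ FO calls and $O(T_\epsilon+\min\{\kappa\log_+\kappa,T_\epsilon^2\})$ sparse projections suffice.

**Remark 4.** Unlike the methods of Section 4 and of [6], this algorithm needs upper bounds on $\gamma$ and $\kappa$ to exploit complementarity. Its burn-in is also paid in sparse projections, which may cost more than LOO calls. The experiments in [6] charge $\hat r$ LOO calls for each sparse projection. At that price, Theorem 4 with $\hat r=2r+1$ costs $O\big((r+1)T_\epsilon+\kappa\min\{r+1,\log N\}\big)$, against $O\big((r+1)T_\epsilon+\kappa^2\log T_\epsilon\big)$ in [6].

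## 6 Lower Bounds

A *deterministic black-box method* is given $f$ explicitly, the parameters of the instance, and one point of $\mathcal K$. It learns about $\mathcal K$ only through LOO calls and $\hat r$-sparse projections. Its queries are arbitrary, and the oracles may break ties arbitrarily. It finally outputs a point.

We work in $\mathbb R^d\times\mathbb R^d$, with $d$ sufficiently large, and use the single objective $f(x',x'')=\frac12\|x'\|^2$. Thus $\beta=1$. Other values of $\beta$ and $D$ are obtained by rescaling.

**Theorem 5.** Consider a deterministic black-box method making at most $Q$ oracle calls.

1. Let $b,m$ be positive integers with $8(Q+1)(b+\hat r)\le bm$. There is a polytope with at most $(m+1)^b$ vertices, satisfying the $(0,\delta)$ condition with $\beta D/\delta\le70m$, on which the output is infeasible or has optimality gap at least $\beta D^2/(40m)$.
2. If $\hat r\ge Q+1$, there is a polytope with at most $Q+2$ vertices on which the output is infeasible or has optimality gap at least $\beta D^2/(32(Q+1)^2)$.

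To compare this with Theorem 4, let $\Lambda=\min\{\kappa,T_\epsilon^2\}$ and suppose $N\ge\Lambda\ge70$. Take $m=\lfloor\Lambda/70\rfloor$ and $b=\lfloor\log N/\log(m+1)\rfloor$ in part 1. A method that always finds an $\epsilon$-optimal point must then have

$$Q+1>\frac{bm}{8(b+\hat r)}=\Omega\Big(\Lambda\min\Big\{1,\frac{\log N}{\hat r\log\Lambda}\Big\}\Big).$$

For $\hat r\ge2r$, this is the burn-in term of Theorem 4 up to the factor $\log\Lambda$. If $N$ is unrestricted, it is $\Omega(\Lambda)$ for every $\hat r$.

Without complementarity, the term $T_\epsilon$ is necessary as well, provided $N\ge T_\epsilon^2$. If $\hat r\ge Q+1$, this is part 2. Otherwise part 1 with $b=1$ gives $8(Q+1)^2>m=\Omega(T_\epsilon^2)$.

*Proof of part 1.* **The instance.** Let $e_{j,i}$, for $j\in[b]$ and $i\in[m]$, be orthonormal vectors in the first factor. Let $q_1,\dots,q_b$ be orthonormal vectors in the second factor. Define

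$$s_j=\frac1{2m}\sum_{i=1}^me_{j,i}+3q_j,\qquad\mathcal P=\sum_{j=1}^b\mathrm{conv}\{e_{j,1},\dots,e_{j,m},s_j\}.$$

The $b$ summands, which we call *blocks*, lie in mutually orthogonal subspaces. So $\mathcal P$ is a product of simplices, and each $x\in\mathcal P$ has unique convex weights in every block. The smallest face of $\mathcal P$ containing $x$ has dimension equal to the number of positive weights minus $b$.

Let $\sigma_j(x)=\langle x,q_j\rangle/3$ be the weight of $s_j$, and let $\sigma=\sum_j\sigma_j$. Put

$$x^*=\sum_js_j,\qquad\mathcal P'=\{x\in\mathcal P:\sigma(x)\le\lceil b/2\rceil\},\qquad\mathcal K=\mathrm{conv}(\mathcal P'\cup\{x^*\}).$$

The function $\sigma$ is integral at the vertices of $\mathcal P$ and changes by at most one along an edge. So every vertex of $\mathcal P'$, and hence of $\mathcal K$, is a vertex of $\mathcal P$. There are at most $(m+1)^b$ of these. Each block has squared diameter at most 10, so we may take $D^2=10b$.

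A vertex $v\ne x^*$ of $\mathcal K$ differs from $x^*$ in $\nu\ge\max\{1,\lfloor b/2\rfloor\}\ge b/3$ blocks. Since $\nabla f(x^*)=\frac1{2m}\sum_{j,i}e_{j,i}$,

$$\langle\nabla f(x^*),v-x^*\rangle=\frac{\nu}{4m},\qquad\|v-x^*\|\le\sqrt{10\nu}.$$

Thus $x^*$ is the unique minimizer, and $f^*=b/(8m)$. The $(0,\delta)$ condition holds with $\delta=\sqrt{b/30}\,/(4m)$, so $D/\delta=40\sqrt3\,m\le70m$.

**The adversary.** The vectors are fixed lazily. When a vector is fixed, it is chosen orthogonal to all previously fixed vectors and to all queries made so far. A block is *open* while one of its vectors $e_{j,i}$ is unfixed. The vector $q_j$ is fixed when block $j$ closes. We begin by fixing each $e_{j,1}$ and giving the method the point $\sum_je_{j,1}$.

We show by induction that each call can be answered by fixing at most $b+\hat r$ further vectors $e_{j,i}$. At most $(Q+1)(b+\hat r)\le bm/8$ of them are then fixed during the run, so at most $b/8$ blocks close.

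Consider a query $p$. All unfixed vectors will be orthogonal to $p$. Hence $\langle p,x\rangle$ and $\|x-p\|$ are already determined as functions of the weights of $x$.

In an open block, $\max_i\langle p,e_{j,i}\rangle\ge0$ and $\langle p,q_j\rangle=0$. It follows that $\langle p,s_j\rangle\le\max_i\langle p,e_{j,i}\rangle$. So $\langle p,\cdot\rangle$ is maximized over $\mathcal P$ at a vertex $v$ that uses $s_j$ only in closed blocks. This vertex has $\sigma(v)\le b/8$ and therefore lies in $\mathcal K$. It answers the LOO query $-p$, and specifying it requires at most $b$ new vectors $e_{j,i}$.

Now let $x$ be a point of the $\hat r$-skeleton of $\mathcal K$ nearest to $p$. We claim that $\sigma(x)<b/2$. Otherwise,

$$\|x\|^2\ge9\sum_j\sigma_j(x)^2\ge\frac{9b}4>b+\frac{9b}8\ge\|v\|^2 .$$

Together with $\langle p,x\rangle\le\langle p,v\rangle$, this would make the vertex $v$ strictly closer to $p$ than $x$.

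In the open halfspace $\{\sigma<b/2\}$ the polytopes $\mathcal K$ and $\mathcal P$ coincide. A point of $\mathcal P$ in this halfspace therefore lies in the skeleton of $\mathcal K$ exactly when it has at most $b+\hat r$ positive weights.

Suppose an open block $j$ has $\alpha:=\sigma_j(x)>0$, while some unfixed $e_{j,i_0}$ has weight zero in $x$. Put $g=x-\alpha s_j-p$. Then $\langle g,e_{j,i_0}\rangle=\langle g,q_j\rangle=0$. So an index $i$ minimizing $\langle g,e_{j,i}\rangle$ satisfies $\langle g,e_{j,i}\rangle\le\langle g,s_j\rangle$. Since $\|s_j\|>1$,

$$\|g+\alpha e_{j,i}\|^2<\|g+\alpha s_j\|^2=\|x-p\|^2 .$$

Moving the weight $\alpha$ from $s_j$ to $e_{j,i}$ lowers $\sigma$ and does not increase the number of positive weights. It thus produces a skeleton point closer to $p$, a contradiction.

The adversary now fixes every $e_{j,i}$ that has positive weight in $x$. There are at most $b+\hat r$ of them. By the preceding paragraph, every block with $\sigma_j(x)>0$ is then closed. So $x$ is a fully specified vector, and it is returned as the answer. This completes the induction.

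**The output.** After the method outputs $\hat x$, fix all remaining vectors orthogonal also to $\hat x$. Suppose $\hat x\in\mathcal K$. In block $j$, the coordinates $\langle\hat x,e_{j,i}\rangle$ sum to $1-\sigma_j(\hat x)/2$. The block therefore contributes at least $(1-\sigma_j(\hat x)/2)^2/(2m)\ge1/(8m)$ to $f(\hat x)$.

At least $7b/8$ blocks were still open when the method stopped. These have $\sigma_j(\hat x)=0$ and contribute at least $1/(2m)$ each. Hence

$$f(\hat x)-f^*\ge\frac{7b}{8}\cdot\frac3{8m}\ge\frac b{4m}=\frac{D^2}{40m}.\qquad∎$$

*Proof of part 2.* We place Nesterov's chain construction [16] in the feasible set. Let $m=2Q+1$. Take orthonormal vectors $e_0,\dots,e_m$ in the first factor and $q_0,\dots,q_m$ in the second. The vectors $u_i=\frac12(e_i-e_{i-1}+q_i+q_{i-1})$, $i\in[m]$, are orthonormal. So

$$\mathcal C=\Big\{\tfrac12e_0+\sum_{i=1}^mc_iu_i\;:\;c\in[0,1]^m\Big\}$$

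is a cube with squared diameter at most $D^2:=2(Q+1)$. On $\mathcal C$ the coordinates $\langle x,e_i\rangle$ sum to $\frac12$. Hence $\min_{\mathcal C}f=\frac1{8(m+1)}=\frac1{16(Q+1)}$, attained at the point $x^*$ with $c_i=1-i/(m+1)$.

Fix $e_0$ and $q_0$, and give the method the point $\frac12e_0$. After the $t$-th query $p$, fix $e_t$ and $q_t$ orthogonal to all queries so far. All later vectors will also be orthogonal to $p$, so $\langle p,u_i\rangle=\langle e_0,u_i\rangle=0$ for $i>t$. The exact projection of $p$ onto $\mathcal C$ therefore has $c_i=0$ for $i>t$, and so does some linear minimizer over $\mathcal C$. The adversary returns the appropriate one.

Finally, fix the remaining vectors orthogonal to the queries and to the output $\hat x$. Let $\mathcal K\subseteq\mathcal C$ be the convex hull of $\frac12e_0$, the answers, and $x^*$. It has at most $Q+2$ vertices and dimension at most $Q+1\le\hat r$. So it equals its $\hat r$-skeleton, and all answers are correct for $\mathcal K$.

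If $\hat x\in\mathcal K$, at most $Q+1$ of the coordinates $\langle\hat x,e_i\rangle$ are nonzero. Therefore

$$f(\hat x)-f^*\ge\frac1{8(Q+1)}-\frac1{16(Q+1)}=\frac{D^2}{32(Q+1)^2}.\qquad∎$$

**Remark 5.** Theorem 5 does not cover randomized methods, and we do not know whether the gap of $\log\Lambda$ can be closed. We also do not claim that the term $T_\epsilon$ is necessary under complementarity with small $r$.

## Appendix A: Proof of Theorem 1

Write $V=v_0+v_1\ell$, which is affine and nonnegative on $\mathcal K$. Define

$$f_t(u)=f(y_t)+\langle\nabla f(y_t),u-y_t\rangle,\qquad\psi_t(u)=A_0f(x_0)+\sum_{i=1}^ta_if_i(u)+4\beta\|u-x_0\|^2 .$$

Up to a constant, $\psi_t(u)$ equals $4\beta\|u-p_t\|^2$. Therefore

$$\psi_t(z_t)\le\psi_t(u)+4\beta V(u)\qquad\forall u\in\mathcal K.\tag{8}$$

This also holds for $t=0$, because $z_0=p_0$.

At the midpoint of $z_{t-1}$ and $z_t$, the value of $\psi_{t-1}$ is the average of its two endpoint values minus $\beta\|z_t-z_{t-1}\|^2$. Applying (8) at time $t-1$ to this midpoint gives

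$$\psi_{t-1}(z_{t-1})+2\beta\|z_t-z_{t-1}\|^2\le\psi_{t-1}(z_t)+4\beta\big(V(z_{t-1})+V(z_t)\big).\tag{9}$$

Next, $x_t-y_t=\frac{a_t}{A_t}(z_t-z_{t-1})$ and $a_t^2\le4A_t$. Smoothness and the inequality $f_t\le f$ give

$$A_tf(x_t)\le A_{t-1}f(x_{t-1})+a_tf_t(z_t)+2\beta\|z_t-z_{t-1}\|^2.\tag{10}$$

The quantity $A_tf(x_t)-\psi_t(z_t)$ is zero at $t=0$. By (9) and (10), step $t$ increases it by at most $4\beta(V(z_{t-1})+V(z_t))$. We sum over $t$ and apply (8) with $u=x^*$. Since $A_0=T^2$, $A_{3T}=16T^2$ and $V(x^*)=v_0$, we obtain

$$16T^2h_j\le T^2h_{j-1}+4\beta(D^2+v_0)+4\beta\Big(V(z_0)+2\sum_{t=1}^{3T}V(z_t)\Big).\tag{11}$$

Now $16T^2x^{(j)}=T^2z_0+\sum_ta_tz_t$, with $T^2\ge T$ and $a_t\ge2T$. So every affine function $\phi$ that is nonnegative on $\mathcal K$ satisfies

$$\phi(z_0)+2\sum_{t=1}^{3T}\phi(z_t)\le16T\,\phi(x^{(j)}).$$

Taking $\phi=\ell$ and using (2) proves the second assertion. Taking $\phi=V$ in (11), and using (2) again, gives

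$$h_j\le\frac{h_{j-1}}{16}+\frac{\beta(D^2+v_0)}{4T^2}+\frac{4\beta}{T}(v_0+v_1h_j).$$

Since $4\beta v_1/T\le\frac12$ and $T\ge1$, rearranging proves the first assertion. ∎

## Appendix B: Proof of Theorem 3

Fix $u\in\mathcal K$ and write $E(w)=\|w-p\|^2-\|u-p\|^2$. In a step of size $\eta$, let $p'=w+(p-w)/\eta$. Then $w'-p=\eta(\widehat\Pi[p']-p')$ and $(1-\eta)w+\eta u-p=\eta(u-p')$. Definition 3 and convexity give

$$E(w')\le(1-\eta)E(w)+\eta^2V(u).\tag{12}$$

Count the initial projection as level 0. We claim that at the end of level $i$,

$$E(w)\le2^i\tau+2^{1-i}V(u).\tag{13}$$

For $i=0$ this follows from Definition 3. Let $i\ge1$ and $\eta=2^{-i}$. If the level ends with a rejection, then $E(w)-\tau<E(w')$, and (12) gives $E(w)<\tau/\eta+\eta V(u)$. Otherwise $2/\eta$ steps were accepted. Since $(1-\eta)^{2/\eta}\le\frac14$, iterating (12) from the bound for level $i-1$ gives

$$E(w)\le\frac14\Big(\frac{\tau}{2\eta}+4\eta V(u)\Big)+\eta V(u)\le\frac\tau\eta+2\eta V(u).$$

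This proves (13). Because $E(w)$ never increases, the output $z$ satisfies (13) for every $i\le I$.

*Error.* If $\tau=0$, take $i=I$. Otherwise let $s=\sqrt{V(u)/\tau}$, and let $i\ge0$ be least with $2^i\ge s$, so that $2^i\le1+2s$. If $i\le I$, then (13) gives $E(z)\le\tau(1+4s)$. If $i>I$, then $2^I<s$, and (13) at level $I$ gives $E(z)\le\tau s+2^{1-I}V(u)$. Both bounds are at most $\tau+4\sqrt{\tau V(u)}+2^{1-I}V(u)$.

*Cost.* Levels $0,\dots,i$ make at most $2^{i+2}$ calls in total. With $i=I$, this is the first bound.

For the second bound, let $s=\sqrt{V(z)/\tau}$, and again let $i\ge0$ be least with $2^i\ge s$. If $i>I$, the number of calls is at most $2^{I+2}<4s$. Otherwise, apply (13) at level $i$ with $u=z$. It shows that after level $i$, the quantity $\|w-p\|^2$ decreases by at most $\tau(1+4s)$ in total. Each accepted step decreases it by at least $\tau$, so at most $1+4s$ steps are accepted after level $i$. At most $I$ steps are rejected in the whole run. The number of calls is therefore at most

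$$4(1+2s)+(1+4s)+I=I+5+12s.\qquad∎$$
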